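# Which Prediction Gaps Can Be Estimated Accurately for Tree Models? A Trichotomy over Losses

Claude

*Autonomous unpublished manuscript*

## Abstract

A perturbation-based faithfulness metric averages a loss $\ell(f(x),f(x'))$ over random perturbations $x'$ of an input $x$. For tree ensembles and independent perturbations, we classify all nonnegative polynomial-time computable losses. No continuity or convexity is assumed.

Polynomial losses can be averaged exactly. No other loss can, unless Clique has a randomized fixed-parameter algorithm. For relative error, a single importance sampler is universal. If the loss satisfies an inequality on cubes of constant dimension, the sampler is a fully polynomial approximation scheme at every fixed tree depth. If it does not, then under a nonuniform strengthening of FPT ≠ W[1], at some fixed depth no polynomial-time algorithm achieves even a polynomial factor.

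We make the criterion explicit for quasiconvex losses. For continuous semialgebraic functions of a scalar prediction difference, we also classify approximability at unbounded depth, assuming only NP ≠ RP.

## 1 Introduction

A common test of a feature attribution is to perturb the features it ranks highest and see how far the prediction moves. For a model $f$, an input $x$, a feature set $S$ and a loss $\ell\ge 0$, the result is the *prediction gap*
$$\mathrm{PG}_\ell(x,S):=\mathbb E_{x'\sim\mathrm{perturb}(x,S)}\big[\ell(f(x),f(x'))\big].\tag{1}$$
Averaging (1) over the prefixes of a feature ranking gives a faithfulness score. With $\ell(y,z)=|z-y|$, this is the PGI metric of OpenXAI (Agarwal et al. 2022).

Plain Monte Carlo gives no useful relative error guarantee for (1), because the whole gap may come from rare threshold crossings. Gajewski, Karczmarz, Rapicki and Sankowski (2025) asked whether such metrics can be computed accurately for tree ensembles. They found the absolute value hard to handle, replaced it by the square, and obtained an exact quadratic algorithm.

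Results are known for a few other losses. Bhattacharyya, Cormode, Fu and Meel (2026) gave a fully polynomial randomized approximation scheme (FPRAS) for the total variation distance between mixtures of product distributions. Their *domain reduction* method preserves absolute values of linear forms, so it also handles $|z-y|$ for tree ensembles. We do not claim that case as new. In the other direction, it is NP-hard to decide whether an ensemble's predicted label can change at all (Kantchelian, Tygar and Joseph 2016).

These results treat one loss at a time. Someone designing a metric needs to know which losses allow exact computation, which allow accurate estimation, and which algorithm to use.

### 1.1 Our Contribution

**A trichotomy.** We allow vector outputs in $\mathbb Q^r$. A *gadget* of degree $D$ and dimension $K$ is a pair $(y,P)$ with $y\in\mathbb Q^r$ and
$$P(u)=\sum_{T\subseteq[K],\ |T|\le D}a_T\prod_{j\in T}u_j,\qquad u\in\{0,1\}^K,\quad a_T\in\mathbb Q^r .$$
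Its *size* $B\ge2$ is its bit length. It is an *$R$-needle* if
$$\ell(y,P(0))>R\cdot\max_{u\ne0}\ell(y,P(u)).$$
We call $\ell$ **needle-free** if for every $D\ge1$ there are $K$ and $c$ such that no gadget of degree $D$ and dimension $K$ is a $B^c$-needle, where $B$ is its size.

We call $\ell$ **polynomial** if the functions $\ell(y,\cdot)$ are polynomials of uniformly bounded degree. Polynomial losses are needle-free. We prove that every polynomial-time computable loss falls into one of three cases (Theorems 1–3).

| Loss | Exact computation | Relative approximation |
|---|---|---|
| Polynomial | Polynomial time at any depth | FPRAS at every fixed depth |
| Needle-free, not polynomial | Hard at depth 2 | FPRAS at every fixed depth |
| Not needle-free | Hard at depth 2 | No polynomial factor at some fixed depth |

The hardness entries use the following assumptions about finding a $k$-clique in an $N$-vertex graph.

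- **(W)** No bounded-error randomized algorithm runs in time $F(k)N^{O(1)}$ with $F$ computable.
- **(H)** For every $a$ there is a $k$ such that, for all large $N$, the problem has no Boolean circuits of size $N^a$.

Assumption (W) is the randomized form of FPT ≠ W[1], and (H) implies (W). Neither excludes time $N^{o(k)}$, and we do not use the Exponential Time Hypothesis. Exact hardness needs only (W). Approximation hardness needs (H) for arbitrary losses, and only (W) for continuous semialgebraic ones.

**One algorithm for all losses.** The FPRAS is a small change to Monte Carlo. With probability $1/(d+1)$, where $d$ is the number of features, each perturbed feature is moved to a uniformly random interval between its split thresholds. The sample is then reweighted. So under (H), *if any polynomial-time algorithms approximate a prediction gap within polynomial factors at all fixed depths, this sampler approximates it within $1\pm\varepsilon$*.

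The sampler is a coordinatewise form of defensive importance sampling (Hesterberg 1995). The contribution is its variance bound. Comparing moments by hypercontractivity is standard for low-degree polynomials (O'Donnell 2014), but our integrand is an arbitrary needle-free function of a polynomial map, and the probabilities may be exponentially small. We handle both by applying hypercontractivity to a root of logarithmic order of the estimator.

Needles are a quantitative relative of the OR and AND obstructions in constraint sparsification (Chen, Jansen and Pieterse 2020; Khanna, Putterman and Sudan 2025).

**Explicit criteria.** For quasiconvex losses, needle-freeness is equivalent to a three-point inequality. Needle-free losses are also closed under sums, products, powers, maxima and minima (Theorem 4).

For softmax classifiers of fixed depth, the change in the whole probability vector can be estimated with a sample size polynomial in the model size and the inverse of the smallest class probability. With three classes, the change in the predicted class's probability alone is NP-hard to approximate (Theorem 5).

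**Unbounded depth.** Let $\ell(y,z)=\varphi(z-y)$ be scalar, continuous and semialgebraic. Unless NP = RP, there is an FPRAS for trees of arbitrary depth exactly when $\varphi$ has matching orders on the two sides of every zero and matching nonnegative orders at $\pm\infty$ (Theorem 6). The algorithm for this part builds on domain reduction.

## 2 Preliminaries

**Tree models.** An ensemble $f:\mathbb R^d\to\mathbb Q^r$ is a sum of binary decision trees with $n$ nodes in total. Internal nodes test $x_i<t$ for a rational $t$, and a leaf $v$ holds a value $y_v\in\mathbb Q^r$. The depth is the largest number of tests on a root-leaf path. The dimension $r$ may be fixed by the loss or be part of the input.

**Perturbations.** Features in $S$ are perturbed independently, and the others stay fixed. The thresholds on feature $i$ cut the line into a set $\Omega_i$ of at most $n$ *cells*. Only the distribution $\mu_i$ of the cell containing $x'_i$ matters.

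An instance consists of $f,x,S$ and the rational cell probabilities. We write $L$ for its bit length. The gap is multilinear in the $\mu_i$ with nonnegative coefficients. So for relative error $O(\varepsilon)$, it is enough to know irrational probabilities, such as Gaussian ones, to relative error $\varepsilon/d$.

**Computation.** A loss is *efficient* if, given $y,z$ and $j$ in unary, one can compute in polynomial time a fraction within a factor $1\pm2^{-j}$ of $\ell(y,z)$. Its nonzero values then lie between $2^{-\mathrm{poly}}$ and $2^{\mathrm{poly}}$.

Computing the gap *exactly* means computing it to additive error $2^{-j}$ in time $\mathrm{poly}(L,j)$. An FPRAS achieves relative error $\varepsilon$ with probability $2/3$ in time $\mathrm{poly}(L,1/\varepsilon)$. A *polynomial factor* is $L^b$ for a constant $b$. A function is *semialgebraic* if its graph, in a fixed dimension, is a Boolean combination of polynomial inequalities with rational coefficients.

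We often use that a map $P$ of degree less than $K$ on $\{0,1\}^K$ satisfies
$$P(0)=\sum_{u\ne0}(-1)^{|u|+1}P(u).\tag{2}$$
In particular, $|Q(y,z)|$ is needle-free whenever $Q$ is a polynomial of bounded degree $q$ in $z$: take $K=qD+1$.

**Ensembles from constraints.** Let $k,N\ge2$. Let $\chi_1,\dots,\chi_K:[N]^k\to\{0,1\}$ each depend on two coordinates, and let $(y,P)$ be a gadget of degree $D\ge1$, dimension $K$ and size $B$.

Take $x=0\in\mathbb R^k$ and $S=[k]$. Let $x'_i$ be uniform on $[1,N+1)$, and put $v_i=\lfloor x'_i\rfloor$. The monomial $a_T\prod_{j\in T}\chi_j(v)$ depends on at most $2D$ coordinates. Expand it in point indicators and substitute
$$[v_i=t]=[x'_i\ge t]-[x'_i\ge t+1].$$
This gives at most $(2N)^{2D}$ terms $\pm a_T\prod_i[x'_i\ge t_i]$, each a tree of depth at most $2D$. Sum over $T$, and add a tree that equals $y-a_\emptyset$ when the first feature is below 1 and equals zero otherwise. Then $f(x)=y$ and $f(x')=P(\chi(v))$.

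**Lemma 1.** *In time $(kKNB)^{C_D}$, where $C_D$ depends only on $D$, one can construct an instance of depth at most $2D$ whose gap is $\mathbb E_v\,\ell(y,P(\chi(v)))$ for uniform $v\in[N]^k$.*

## 3 Computing $\mathrm{PG}_\ell$ Exactly

**Polynomial losses.** Let $\ell$ have degree at most $q$. We extend the leaf expansion of Gajewski et al. Let $X_v$ indicate that $x'$ reaches leaf $v$. As a function of formal Boolean variables $X_v$, the loss $\ell(f(x),\sum_vX_vy_v)$ has degree at most $q$. Möbius inversion gives
$$\mathrm{PG}_\ell(x,S)=\sum_{|U|\le q}\Pr[X_v=1\ \ \forall v\in U]\ \sum_{V\subseteq U}(-1)^{|U\setminus V|}\,\ell\Big(f(x),\sum_{v\in V}y_v\Big),$$
where $U$ ranges over sets of leaves. Each event is a box, so its probability is a product over features. There are $n^{O(q)}$ terms.

**All other losses.** Suppose $\ell$ is not polynomial. Then for every $K$ there are $y,z,a_1,\dots,a_K$ with
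$$\Delta:=\sum_{J\subseteq[K]}(-1)^{K-|J|}\,\ell\Big(y,z+\sum_{j\in J}a_j\Big)\ne0.$$
This is Fréchet's characterization of polynomials. Indeed, if all these differences vanish, Newton's formula makes $\ell(y,\cdot)$ a polynomial of degree less than $K$ on each lattice $\frac1m\mathbb Z^r$. These polynomials agree on $\mathbb Z^r$, so they coincide.

Since $\ell$ is efficient, exhaustive search at increasing precision finds such a tuple and a rational $0<\theta\le|\Delta|$. The time depends only on $K$.

Given an $N$-vertex graph, put $K=\binom k2$ and identify $[K]$ with the pairs of positions in $[k]$. Let $\chi_j(v)=1$ if the two vertices of $v\in[N]^k$ in the $j$-th pair are adjacent. By Lemma 1, each
$$g_J=\mathbb E_v\,\ell\Big(y,z+\sum_{j\in J}a_j\chi_j(v)\Big)$$
is the gap of a depth-2 instance.

We isolate cliques by an alternating sum, a familiar device in subgraph counting (see Dörfler et al. 2022). If $\chi_j(v)=0$, the contributions of $v$ for $J$ and $J\triangle\{j\}$ cancel. Hence
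$$\sum_J(-1)^{K-|J|}g_J=\Delta\cdot\Pr[v\text{ is a clique}].$$
The right side is zero if there is no $k$-clique, and has absolute value at least $\theta N^{-k}$ otherwise. Computing each $g_J$ to error $\theta N^{-k}2^{-K-2}$ would therefore solve Clique in time $F(k)N^{O(1)}$.

**Theorem 1.** *Let $\ell$ be efficient. If $\ell$ is polynomial, $\mathrm{PG}_\ell$ can be computed exactly at arbitrary depth. Otherwise, assuming (W), it cannot be computed exactly even at depth 2.*

## 4 Estimating $\mathrm{PG}_\ell$ for Needle-Free Losses

Let $\Omega=\prod_{i\in S}\Omega_i$ and $\mu=\prod_i\mu_i$. Write $f(\omega)$ for the output when the perturbed features lie in the cells $\omega$. Put $G(\omega)=\ell(f(x),f(\omega))$, so that the gap is $\mathbb E_\mu G$. Define
$$\nu_i=\frac{d\,\mu_i+\mathrm{Unif}(\Omega_i)}{d+1},\qquad w_i=\frac{\mu_i}{\nu_i},\qquad h(\omega)=G(\omega)\prod_{i\in S}w_i(\omega_i).$$

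> **Algorithm 1: Smoothed Monte Carlo with $m$ iterations**
>
> 1. Draw $\omega^{(1)},\dots,\omega^{(m)}$ independently from $\nu=\prod_i\nu_i$.
> 2. Return the average of $h(\omega^{(1)}),\dots,h(\omega^{(m)})$.

The estimator is unbiased, and we now bound its second moment. All norms are taken with respect to $\nu$. Set
$$p=\log_2(4dn)\ge2.$$
Every cell has $\nu_i$-probability at least $2^{-p}$, and $w_i\le W:=1+1/d$.

**Mixing two samples.** Take $\omega,\omega'\in\Omega$ and a map $\beta:S\to[K]$. For $u\in\{0,1\}^K$, let $\omega^u$ have $i$-th coordinate $\omega'_i$ if $u_{\beta(i)}=1$, and $\omega_i$ otherwise.

Each test evaluated at $\omega^u$ depends on at most one bit of $u$. So for an ensemble of depth $D$, the map $P(u)=f(\omega^u)$ has degree at most $D$. Its coefficients are signed sums of at most $2^D$ values of $f$, so for constant $K$ the gadget $(f(x),P)$ has size polynomial in $L$.

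If $\ell$ is needle-free, there are therefore a constant $K$ and a number $1\le\Lambda\le L^{O(1)}$ such that
$$G(\omega)\le\Lambda\max_{u\ne0}G(\omega^u)\qquad\text{for all }\omega,\omega',\beta.\tag{3}$$
The rest of the argument uses only (3).

**A noise inequality at high exponents.** Let $T_\rho$ be the averaging operator that keeps each coordinate with probability $\rho$ and otherwise redraws it from $\nu_i$. We claim that for every $g\ge0$,
$$\|T_\rho g\|_{s'}\le\|g\|_s\qquad\text{if}\quad 0\le\rho\le1-\tfrac1K,\quad s\ge p,\quad s'-1=\big(1+\tfrac1{2K}\big)(s-1).\tag{4}$$
Sharp hypercontractive inequalities for biased spaces are known (Wolff 2007). This range has a short direct proof.

First take one coordinate, and normalize $\|g\|_s=1$. Then $\mathbb Eg\le1$, and $g\le2^{p/s}\le2$ everywhere. Consider
$$\psi(t)=(\rho t^{1/s}+1-\rho)^{s'}\qquad\text{on }[0,2^s].$$
For $\rho=0$ this function is constant. For $\rho>0$ and $\gamma=t^{1/s}$, its derivative is a positive multiple of $(\rho\gamma+1-\rho)^{s'-1}\gamma^{1-s}$. Hence
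$$\frac{d\log\psi'}{d\log\gamma}=(s'-1)\frac{\rho\gamma}{\rho\gamma+1-\rho}-(s-1).$$
For $\gamma\le2$, the fraction is at most $2\rho/(1+\rho)\le1-\frac1{2K}$. So the expression is nonpositive and $\psi$ is concave. By Jensen's inequality,
$$\mathbb E(T_\rho g)^{s'}\le\mathbb E\,\psi(g^s)\le\psi(1)=1.$$

For several coordinates, split them into two groups and write $T_\rho=T^{(1)}T^{(2)}$. Induction and Minkowski's inequality, which applies since $s\le s'$, give
$$\|T_\rho g\|_{s'}\le\big\|\,\|T^{(2)}g\|_{s,\omega_1}\big\|_{s',\omega_2}\le\big\|\,\|T^{(2)}g\|_{s',\omega_2}\big\|_{s,\omega_1}\le\|g\|_s.$$
This proves (4).

**The root of the estimator is dominated by its noisy versions.** From now on let $g=h^{1/p}$. By (3),
$$G(\omega)^{1/p}\le\Lambda^{1/p}\sum_{u\ne0}G(\omega^u)^{1/p}.\tag{5}$$
To restore the importance weights, we draw $\omega'$ from the product of the distributions
$$\tau_i=\frac{\nu_i\,w_i^{1/p}}{Z_i},\qquad Z_i=\mathbb E_{\nu_i}w_i^{1/p}.$$
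Since $w_i\le W$ and $\mathbb E_{\nu_i}w_i=1$, we have $Z_i\ge W^{1/p-1}$. Thus $w_i^{1/p}/Z_i\le W$.

Fix $\beta$ and $u$, and let $I=\{i:u_{\beta(i)}=1\}$. Then
$$\prod_{i\in S}w_i(\omega_i)^{1/p}\cdot\mathbb E_{\omega'\sim\tau}\,G(\omega^u)^{1/p}
=\prod_{i\in I}\frac{w_i(\omega_i)^{1/p}}{Z_i}\cdot\mathbb E_{\omega'\sim\nu}\,g(\omega^u)
\le e\,\mathbb E_{\omega'\sim\nu}\,g(\omega^u),$$
because $W^d\le e$. For uniformly random $\beta$, the coordinates belong to $I$ independently with probability $|u|/K$. Multiplying (5) by $\prod_iw_i(\omega_i)^{1/p}$ and averaging over $\omega'$ and $\beta$ gives the pointwise bound
$$g\le e\,\Lambda^{1/p}\sum_{u\ne0}T_{1-|u|/K}\,g.\tag{6}$$

**Raising the exponent.** Define $s_j=1+(p-1)(1+\frac1{2K})^j$. By (4) and (6),
$$\|g\|_{s_{j+1}}\le2^{K+2}\Lambda^{1/p}\|g\|_{s_j}.$$
We have $s_0=p$ and $s_{4K}\ge1+3(p-1)\ge2p$. Therefore
$$\|h\|_2=\|g\|_{2p}^p\le\big(2^{(K+2)p}\Lambda\big)^{4K}\|g\|_p^p=\big((4dn)^{K+2}\Lambda\big)^{4K}\,\mathbb E_\mu G.$$
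The factor $\Lambda$ is paid only a constant number of times, which is why it may be polynomially large. Chebyshev's inequality now gives the result.

**Theorem 2.** *If $G\ge0$ satisfies (3), Algorithm 1 has relative error at most $\varepsilon$ with probability at least $3/4$ whenever*
$$m\ge4\varepsilon^{-2}\big((4dn)^{K+2}\Lambda\big)^{8K}.$$
*In particular, for every efficient needle-free loss and every fixed depth, it is an FPRAS for $\mathrm{PG}_\ell$.*

The distributions $\nu_i$ do not depend on the loss, the leaf values or $S$. One can sample all $d$ features once, in $O(d)$ independent batches, and use the median batch estimate for each $S$. A union bound makes all $2^d$ gaps accurate together. The faithfulness scores of all $d!$ rankings are then within $1\pm\varepsilon$, even for a ranking chosen after seeing the sample.

## 5 Hardness for All Other Losses

Let $\ell$ be efficient but not needle-free, and let $D$ be a degree at which the definition fails. Suppose a randomized algorithm $\mathcal A$ runs in time $L^b$ and approximates the gap within a factor $L^b$ at depth $2D$.

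**A needle detects cliques.** Given an $N$-vertex graph, let $K=\binom k2$. This time let $\chi_j(v)=0$ exactly when the $j$-th pair of vertices is adjacent. Suppose we have an $R$-needle $(y,P)$ of degree $D$, dimension $K$ and size $B$, with
$$R\ge2N^k\bar L^{2b},\qquad\text{where }\bar L=(kKNB)^{C_D}.\tag{7}$$
Put $\lambda=\ell(y,P(0))>0$ and apply Lemma 1.

- If there is a $k$-clique, then $\chi(v)=0$ for some $v$, and the gap is at least $\lambda N^{-k}$.
- If there is none, then $\chi(v)\ne0$ for all $v$, and the gap is below $\lambda/R$.

Compute $\tilde\lambda\in[\lambda/2,\lambda]$. By (7), comparing the output of $\mathcal A$ with $\tilde\lambda N^{-k}\bar L^{-b}$ distinguishes the two cases. The time is $\bar L^{O(1)}$, with an exponent independent of $k$.

**Arbitrary losses.** Fix $k$ and let $c=k+6bC_D+1$. We claim that for infinitely many $N$ there is an $N^c$-needle of degree $D$, dimension $K$ and size at most $N$.

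If some gadget is an $R$-needle for every $R$, it works for all large $N$. Otherwise, recall that for every $c'$ some gadget is a $B^{c'}$-needle. There are finitely many gadgets of each size, so these sizes are unbounded as $c'\to\infty$. Take $N=B$.

For such $N\ge kK$ we have $\bar L\le N^{3C_D}$, so (7) holds. Hardwire the needle. Repeat the test $O(N^2)$ times and take the majority, then fix random bits that work for all $N$-vertex graphs. For infinitely many $N$, this gives circuits for $k$-Clique of size $N^a$, with $a$ independent of $k$. That contradicts (H).

**Continuous semialgebraic losses.** Here needles can be found uniformly. For each $K$ and $R$, the real gadgets that are $R$-needles form a nonempty open set. Quantifier elimination describes this set by a quantifier-free formula in the gadget and $R$, in time depending only on $K$.

Substitute $R=2^N$ and compute a cylindrical algebraic decomposition (Collins 1975). It supplies a rational point in every full-dimensional cell. Its running time is a fixed polynomial in the coefficient length, times a computable function of the number of variables, the number of polynomials and their degrees.

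We obtain a rational $2^N$-needle in time $F(k)N^{O(1)}$, so its size has the same bound. Then (7) holds once $N$ exceeds a computable function of $k$. Smaller graphs are handled by exhaustive search. This contradicts (W).

**Theorem 3.** *Let $\ell$ be efficient and fail to be needle-free at degree $D$. Assuming (H), no randomized polynomial-time algorithm approximates $\mathrm{PG}_\ell$ within a polynomial factor at depth $2D$. If $\ell$ is continuous and semialgebraic, (W) suffices.*

Theorems 1–3 establish the trichotomy.

**Explicit needles give NP-hardness.** Suppose that, in time $\mathrm{poly}(K,M)$, one can find $y,z,a$ with
$$\ell(y,z)>2^M\max_{1\le j\le K}\ell(y,z+ja).\tag{8}$$
Take a graph with $k$ vertices and $K$ edges. Let $\chi_j(v)$ indicate that edge $j$ is monochromatic under the coloring $v\in[3]^k$. Apply Lemma 1 with $P(u)=z+|u|a$ and $M=k^2$.

The instance has size $\mathrm{poly}(k)$. Its gap is at least $3^{-k}\ell(y,z)$ if the graph is 3-colorable, and below $2^{-k^2}\ell(y,z)$ otherwise. The reference value $\ell(y,z)$ is itself a gap, obtained from the constant map $P=z$.

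**Lemma 2.** *If such $y,z,a$ can be found, then $\mathrm{PG}_\ell$ has no polynomial-factor approximation at depth 2 in randomized polynomial time, unless NP = RP.*

## 6 Recognizing Needle-Free Losses

### 6.1 Quasiconvex Losses and Their Combinations

Call $\ell$ *quasiconvex* if the value of $\ell(y,\cdot)$ at a rational convex combination of points never exceeds its largest value at those points. Consider the following condition, where $B$ is the bit length of $(y,a,b)$ and $c$ is a constant:
$$\ell(y,2a-b)\le B^c\max\{\ell(y,a),\ell(y,b)\}\qquad\text{for all }y,a,b.\tag{9}$$

**Sufficiency.** Let $\ell$ be quasiconvex and satisfy (9). Given $P$ of degree $D$, take $K=D+1$. Let $a$ be the average of $P(u)$ over $u$ of odd weight, and let $b$ be the average over nonzero $u$ of even weight. The losses at $a$ and $b$ are at most $\max_{u\ne0}\ell(y,P(u))$.

By (2), $P(0)=b+2^D(a-b)$. This point is reached from $a$ by applying $t\mapsto2t-b$ exactly $D$ times. Each application costs a polynomial factor by (9), so $\ell$ is needle-free.

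**Necessity.** Let $\ell$ be quasiconvex, and suppose the definition of needle-freeness holds at degree 1 with dimension $K$. We may assume $K\ge2$. Put $z_j=a+j(b-a)/(K-1)$.

The losses at $z_0,\dots,z_{K-1}$ are at most $\max\{\ell(y,a),\ell(y,b)\}$. The degree-1 map $P(u)=z_{j+|u|}$ bounds the loss at $z_j$ by a polynomial factor times the largest loss at $z_{j+1},\dots,z_{j+K}$. Apply this for $j=-1,\dots,-(K-1)$. Since $z_{-(K-1)}=2a-b$, we obtain (9).

**Combining losses.** Let $\ell_1,\dots,\ell_s$ be needle-free, with common parameters $K,c$ at degree $D$. We use the finite unions theorem (Graham, Rothschild and Spencer 1990). It gives a $K'$ such that every $s$-coloring of the nonempty subsets of $[K']$ admits $K$ disjoint nonempty sets whose nonempty unions all have one color.

Take a gadget of degree $D$, dimension $K'$ and size $B$, and let $\Lambda$ be a sufficiently large fixed power of $B$. We claim that some $u\ne0$ satisfies
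$$\ell_i(y,P(0))\le\Lambda\,\ell_i(y,P(u))\qquad\text{for all }i\in[s].$$
Otherwise, color each $u\ne0$ by an index for which this fails, and take the $K$ disjoint sets from the theorem, with color $i$. Identify the variables within each set and put the remaining variables to zero. The result is a $\Lambda$-needle for $\ell_i$ of degree $D$, dimension $K$ and size $O(B)$, a contradiction.

Now let $\Phi:\mathbb R_{\ge0}^s\to\mathbb R_{\ge0}$ be nondecreasing with $\Phi(2t)\le C\Phi(t)$. Then $\Phi(\Lambda t)\le\Lambda^{O(1)}\Phi(t)$, so the same $u$ works for $\Phi(\ell_1,\dots,\ell_s)$.

**Theorem 4.** *A quasiconvex loss is needle-free if and only if it satisfies (9) for some $c$. If it is not, it fails already at degree 1. Moreover, a nondecreasing $\Phi\ge0$ with $\Phi(2t)\le C\Phi(t)$, applied to a fixed number of needle-free losses, gives a needle-free loss.*

Thus Algorithm 1 handles powers of norms, the Huber and pinball losses, truncated distances and the indicator $[z\ne y]$. It also handles nonconvex losses such as the minimum or median change among a fixed number of outputs.

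In contrast, (9) fails for the one-sided drop $\max(0,y-z)$ and for the indicator $[|z-y|>1]$. It also fails for a loss that squares increases but takes the absolute value of decreases.

### 6.2 Class Probabilities

Boosted classifiers output scores $z$ and report probabilities $\sigma_i(z)=e^{z_i}/\sum_je^{z_j}$. Let $\sigma_{\min}=\min_i\sigma_i(y)$.

**The whole vector.** Let $\ell(y,z)$ be the total variation distance between $\sigma(y)$ and $\sigma(z)$. Write $\mathrm{osc}(t)=\max_it_i-\min_it_i$, and put $o=\mathrm{osc}(z-y)$.

Every ratio $\sigma_i(z)/\sigma_i(y)$ is at least $e^{-o}$. The largest and smallest ratios differ by the factor $e^o$, so one of them has logarithm at least $o/2$ in absolute value. Consequently,
$$\tfrac13\sigma_{\min}\min(1,o)\le\sigma_{\min}(1-e^{-o/2})\le\ell(y,z)\le1-e^{-o}\le\min(1,o).$$
The function $\min(1,\mathrm{osc}(\cdot))$ is even and subadditive. Applying (2) to $P-y$ gives (3) with $K=D+1$ and $\Lambda=3\cdot2^{D+1}/\sigma_{\min}$.

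**One class out of three.** Let $\ell(y,z)=|\sigma_3(z)-\sigma_3(y)|$ and $y=(0,0,1)$. Class 3 is the predicted class, and $\sigma_{\min}>1/5$.

For an integer $m\ge1$, choose a rational $t$ with $|e^t-2|\le e^{-m}$. Put $z=(t,0,1)$ and $a=(0,-m,0)$. Then
$$\sigma_3(y)=\frac e{e+2},\qquad\sigma_3(z+ja)=\frac e{e+e^t+e^{-mj}}.$$
The loss is at least $1/20$ for $j=0$ and at most $e^{-m}$ for $j\ge1$. So (8) holds with $m=M+3$, and Lemma 2 applies.

**Theorem 5.** *At fixed depth, Algorithm 1 estimates the expected total variation change of the class probabilities within $1\pm\varepsilon$ using $\mathrm{poly}(d,n,1/\sigma_{\min},1/\varepsilon)$ samples. With three classes, the expected absolute change in the predicted class's probability has no polynomial-factor approximation in randomized polynomial time unless NP = RP, even at depth 2 with $\sigma_{\min}>1/5$.*

With two classes, the two metrics coincide.

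## 7 Trees of Unbounded Depth

Let $r=1$ and $\ell(y,z)=\varphi(z-y)$, where $\varphi\ge0$ is continuous, semialgebraic and not identically zero. Such a loss is efficient. We write $\asymp$ for equality up to constant factors.

By Puiseux expansion, on each side of a point $a$ either $\varphi(t)\asymp|t-a|^\alpha$ for a rational *order* $\alpha$, or $\varphi$ vanishes identically. In the latter case the order is $\infty$. Likewise $\varphi(t)\asymp|t|^\beta$ at each of $\pm\infty$, with order $\beta=-\infty$ if $\varphi$ vanishes there.

Call $\varphi$ *balanced* if its left and right orders agree at every point, and its orders at $\pm\infty$ agree and are nonnegative.

**Unbalanced functions.** We verify (8) with $y=0$. Let $\eta$ be a small power of 2. Up to reflection, there are three cases.

1. At some point $t_0$, the right order exceeds the left order. Such a point is algebraic. Compute a rational $\tilde t$ within $\eta/2$ of it, and take $z=\tilde t-\eta$ and $a=2\eta$. Then $z-t_0\in[-3\eta/2,-\eta/2]$, while $z+ja-t_0\in[\eta/2,2K\eta]$ for $1\le j\le K$.
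2. The order at $-\infty$ exceeds the order at $+\infty$. Take $z=-1/\eta$ and $a=2/\eta$.
3. Both orders at infinity are negative. Take a fixed rational $z$ with $\varphi(z)>0$, and $a=1/\eta$.

In each case, once $K\eta$ is small enough,
$$\max_{1\le j\le K}\varphi(z+ja)\le\mathrm{poly}(K)\,\eta^\theta\,\varphi(z)$$
for a fixed $\theta>0$. So $\log(1/\eta)=O(M+\log K)$ suffices for (8), and Lemma 2 applies.

**Balanced functions.** A balanced $\varphi$ cannot vanish on an interval, because an endpoint of a maximal such interval would have unequal orders. So it has finitely many zeros $t_i$, of orders $\alpha_i>0$. Let $\beta\ge0$ be its order at infinity.

Let $m$ be a common denominator of the $\alpha_i$, and put $Q(t)=\prod_i(t-t_i)^{m\alpha_i}$. If there are no zeros, put $Q(t)=1+t^2$ and $m=1$. Comparing near the zeros, near infinity and on the compact remainder gives
$$\varphi\asymp\Psi(|Q|),\qquad\Psi(s)=\begin{cases}s^{1/m}&s\le1,\\ s^{\beta/\deg Q}&s\ge1.\end{cases}\tag{10}$$
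The function $\Psi$ is nondecreasing, and $\Psi(\lambda s)\le\lambda^{O(1)}\Psi(s)$ for $\lambda\ge1$.

We now use the domain reduction scheme of Bhattacharyya et al. In place of Lewis weights, we use sensitivity sampling with the peeling argument of Varadarajan and Xiao (2012). Jambulapati et al. (2024) give related sparsifiers for nonlinear losses.

**Extending prefixes.** Process the features in order, ignoring cells of probability zero. An unperturbed feature has one cell.

A choice of cells for the first $i$ features determines a Boolean vector $A$ indexed by leaves. Here $A_v=1$ if those cells pass the tests involving them on the path to $v$. The remaining features determine a vector $V$ in the same way. The loss is
$$\varphi_V(A)=\varphi\Big(\sum_vy_vA_vV_v-f(x)\Big).$$
We maintain a list of prefixes with vectors $A_j$ and weights $c_j$, starting from the empty prefix with weight 1. Let $\Sigma_V=\sum_jc_j\varphi_V(A_j)$.

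Initially, the expectation of $\Sigma_V$ over the remaining features equals the gap. Extending every prefix by every cell of the next feature, with weights multiplied by the cell probabilities, preserves this expectation. After each extension we shorten the list while preserving all $\Sigma_V$ within $1\pm\varepsilon'$, where $\varepsilon'=\varepsilon/(2d)$.

**Shortening the list.** Let $\hat A\in\{0,1\}^R$ list all products of at most $\deg Q$ entries of $A$, so $R\le(n+1)^{\deg Q}$. For fixed $V$, the value $Q(\sum_vy_vA_vV_v-f(x))$ is linear in $\hat A$.

From any finite list of rational vectors in $\mathbb Q^R$, one can select in polynomial time at most $R$ such that every vector in the list is a linear combination of them with coefficients in $[-2,2]$. This is an approximate barycentric spanner (Awerbuch and Kleinberg 2008).

Group the list by $\lfloor\log_2c_j\rfloor$. Within each group, repeatedly remove a spanner of the remaining vectors $\hat A_j$. Suppose entry $j$ is removed in round $t$, and fix $V$. Each of the first $t$ spanners of its group contains an entry whose value of $|Q|$ is at least $1/(2R)$ times that of $j$. By (10),
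$$c_j\varphi_V(A_j)\le\frac{\Gamma}{t}\,\Sigma_V,\qquad\text{where }\Gamma=R^{O(1)}.$$

Keep the entries independently, entry $j$ with probability $\min(1,H\Gamma/t)$ rounded up to a power of 2. Divide each surviving weight by its probability. Every random term in the new sum is at most $\Sigma_V/H$. By Bernstein's inequality, the relative error exceeds $\varepsilon'$ with probability at most $2\exp(-\varepsilon'^2H/3)$.

Taking $H=O(d^2\varepsilon^{-2}(n+\log d))$ covers all $2^n$ choices of $V$ and all $d$ steps with probability $9/10$. The final weighted sum is then within $1\pm\varepsilon$ of the gap.

**Running time.** A list never has more than $n^d$ entries, so every sampling probability is at least $n^{-d}$. All weights therefore lie in $[2^{-L},n^{d^2}]$, and there are $J=O(L+d^2\log n)$ groups. The expected number of surviving entries is at most
$$2JRH\Gamma\,(1+d\ln n).$$
Abort if a shortened list exceeds $10d$ times this bound. By Markov's inequality, this has probability at most $1/10$ over the whole run. Each weight is a product of input probabilities and a power of 2, so all numbers have polynomial length.

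**Theorem 6.** *Let $\ell(y,z)=\varphi(z-y)$ be a scalar loss, with $\varphi$ continuous, semialgebraic and not identically zero. If $\varphi$ is balanced, $\mathrm{PG}_\ell$ has an FPRAS for ensembles of arbitrary depth. Otherwise, unless NP = RP, it has no polynomial-factor approximation in randomized polynomial time even at depth 2.*

For these losses, being balanced is the same as being needle-free. One direction follows from (10) and Theorem 4, and the other from the needles constructed above.

## 8 Conclusion

Under (W), replacing the absolute value by a polynomial is the only way to make a prediction gap exactly computable. Under (H), needle-freeness determines which gaps can be estimated to relative error at every fixed depth, and one sampler estimates all of them.

Our sample bound has a large exponent that depends on the loss and the depth, and we have not evaluated the sampler experimentally. The classification treats all fixed depths together, so it does not locate the first hard depth of each loss. A classification of all losses at unbounded depth remains open.
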